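# When Distance Covariance Recovers Most Single Indices: An Exact Condition for High-Dimensional Thin-Shell Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction (SDR) by distance covariance is usually justified by assuming that the index $\eta^\top X$ is independent of the remaining projections of the predictor. We determine what is actually required as the dimension $p$ grows, for standardized predictors whose length concentrates and for all but a vanishing fraction of directions $\eta$. The answer is a Lindeberg-type condition on the inner product of two independent copies of $X$. Under this condition the estimator is consistent whenever $n/p\to\infty$, for every fixed, almost everywhere continuous, non-even link with bounded response second moment. Conversely, consistency for the single model $Y=\operatorname{sign}(\eta^\top X)$ forces the condition. It is also equivalent to the asymptotic linearity condition of inverse regression. The main tool is a limit theorem in the same setting: every competing projection, even one chosen with knowledge of $\eta$, is asymptotically an affine function of the index whose random coefficients are independent of the index.

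## 1 Introduction

Regression with many predictors is tractable only when the response depends on a few features of them. Sufficient dimension reduction expresses this idea through conditional independence. For a response $Y$ and a predictor $X\in\mathbb R^p$, it seeks a matrix $\mathbf B$ with $Y\perp\!\!\!\perp X\mid \mathbf B^\top X$. The smallest possible column space of $\mathbf B$ is the *central space*. The basic case is the single-index model
$$Y=g(\eta^\top X,\varepsilon),\tag{1}$$
where $g$ is unknown and $\varepsilon$ is independent of $X$.

Inverse regression (Li, 1991) estimates $\eta$ under the *linearity condition* that $\mathrm E[X\mid\eta^\top X]$ is linear. Forward regression (Xia et al., 2002) relies on smoothness of the link. A third approach maximizes a measure of dependence between $Y$ and $\alpha^\top X$, such as the distance covariance (Sheng & Yin, 2013) or the Hilbert–Schmidt independence criterion (Zhang & Yin, 2015). Its theory rests on the *independence assumption* that $\eta^\top X$ is independent of the orthogonal projections of the standardized predictor.

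Hong, Kim & Song (2024) regard this assumption as a principal weakness of those methods, and they turn to the Hellinger correlation to avoid it. They also suggest, citing Diaconis & Freedman (1984), that it might hold asymptotically under moment conditions. Huang et al. (2024) make a similar appeal to Hall & Li (1993). Neither of the cited theorems settles the matter. The first describes randomly chosen projections. The second, extended by Leeb (2013) and Steinberger & Leeb (2018), describes conditional means and variances. A dependence measure involves the whole joint law of $(\eta^\top X,\alpha^\top X)$, and the maximization selects $\alpha$ in the light of $\eta$.

This article resolves the question for distance covariance in the Diaconis–Freedman setting: $X$ is standardized, $p\to\infty$, $|X|^2/p\to1$ in probability, and a set of directions $\eta$ of vanishing measure is discarded. Let $X'$ be an independent copy of $X$. We call $X$ *incoherent* if
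$$\mathrm E\big[(X^\top X')^2\,\mathbf 1\{|X^\top X'|>\theta p\}\big]=o(p)\qquad\text{for every }\theta>0 .$$
Uniformly bounded projection moments of any order above two are sufficient. We prove three results.

1. **Random slopes (Theorem 3.2).** Under incoherence, however the unit vector $\alpha$ is chosen, every limit of $(\eta^\top X,\alpha^\top X)$ has the form $(Z,cZ+W)$. Here $Z$ is standard normal and independent of the random pair $(c,W)$. The same holds for any fixed number of indices and competitors.
2. **Consistency (Theorem 3.5).** Under incoherence, maximizing the sample distance covariance recovers $\eta$ whenever $n/p\to\infty$. The link may be any fixed, almost everywhere continuous, non-even link for which $\mathrm EY^2$ stays bounded. For even links that carry a signal, $|\eta^\top X|$ is recovered.
3. **Necessity (Theorem 3.6).** Incoherence, asymptotic linearity, the random-slope property, consistency for all the non-even links above, and consistency for the sign link alone are equivalent.

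In this setting, then, the independence assumption can be replaced by asymptotic linearity and by nothing weaker. The reason is not that independence becomes approximately true. Independence can fail badly for sub-Gaussian predictors, and in fixed dimension linearity does not suffice (Section 4).

To our knowledge, earlier normal approximations for data-dependent directions restrict those directions or the way they are selected. Montanari & Saeed (2022) work on sets of directions that are assumed or verified to be asymptotically normal. Yaakoubi et al. (2026) and Zhang et al. (2026) study minimizers of convex risks under Poincaré-type hypotheses. Our proof borrows three devices: the energy increment of Frieze & Kannan (1999), the noisy observation behind stochastic localization (Eldan, 2018; El Alaoui & Montanari, 2022), and the information bound on selection bias of Russo & Zou (2016).

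Section 2 collects background. Section 3 defines the estimator and proves the results. Section 4 gives examples, and Section 5 discusses what remains open.

## 2 Background and Motivation

### 2.1 Distance covariance

For square-integrable real variables $U$ and $Y$ with distribution functions $F_U$ and $F_Y$, put
$$H_{U,Y}(u,y)=\mathrm P(U\le u,Y\le y)-F_U(u)F_Y(y).$$
By the identity $|a-b|=\int(\mathbf 1\{a\le u\}-\mathbf 1\{b\le u\})^2du$, the distance covariance of Székely et al. (2007) equals
$$\mathcal V(U,Y)=2\,\|H_{U,Y}\|_{L^2(\mathbb R^2)} .$$
It vanishes exactly under independence, and
$$\mathcal V(aU+b,Y)=|a|^{1/2}\,\mathcal V(U,Y).\tag{2}$$
The Cauchy–Schwarz inequality gives
$$H_{U,Y}(u,y)^2\le F_U(u)\{1-F_U(u)\}\,F_Y(y)\{1-F_Y(y)\}.\tag{3}$$
By Chebyshev's inequality and dominated convergence, $\mathcal V$ is therefore *continuous along weakly convergent sequences with bounded second moments*.

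If $Y=\pm1$ with equal probabilities and $F_\pm$ are the conditional distribution functions of $U$, then
$$\mathcal V^2(U,Y)=-\mathrm E\big[YY'|U-U'|\big]=\tfrac12\int(F_+-F_-)^2 .\tag{4}$$
Primes on random variables denote independent copies.

### 2.2 Typical projections

Throughout, $X=X_p\in\mathbb R^p$ satisfies $\mathrm EX=0$ and $\mathrm EXX^\top=I_p$, and limits are taken as $p\to\infty$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. For a complex function $w$ of $X$, the Bessel and Cauchy–Schwarz inequalities give
$$|\mathrm E[wX]|\le(\mathrm E|w|^2)^{1/2},\qquad \|\mathrm E[wXX^\top]\|\le\sup|w| .\tag{5}$$
Let $S=|X|^2/p$. The *thin-shell condition* is
$$S\to1\ \text{ in probability.}\tag{T}$$
Since $S\ge0$ and $\mathrm ES=1$, the convergence then also holds in $L^1$.

**Definition 2.1.** A statement holds *for most directions* if there are Borel sets $\Theta_p\subset\mathbb S^{p-1}$, with uniform measure tending to one, such that it holds for every sequence $\eta_p\in\Theta_p$. The phrase *for most frames* is defined likewise, using Haar measure on $p\times d$ matrices with orthonormal columns.

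**Theorem 2.2** (Diaconis & Freedman, 1984; Dümbgen & Zerial, 2013). *Under (T), for fixed $d$ and for most frames $\mathbf B$, the law of $\mathbf B^\top X$ converges weakly to $N(0,I_d)$.*

The other hypothesis of that theorem, $X^\top X'/p\to0$ in probability, is automatic for standardized predictors.

### 2.3 Incoherence

Put $\rho=X^\top X'/p$. Then $\mathrm E[p\rho^2\mid X]=S$ and $\mathrm E[p\rho^2]=1$.

**Definition 2.3.** The predictors are *incoherent* if
$$\mathrm E\big[p\rho^2\,\mathbf 1\{|\rho|>\theta\}\big]\to0\quad\text{for every }\theta>0.\tag{I}$$

Suppose that $\mathrm E|\alpha^\top X|^q\le K$ for all unit $\alpha$, with fixed $q>2$ and $K$. Then $\mathrm E|X|^q\le Kp^{q/2}$ and $\mathrm E[p|\rho|^q]\le K^2p^{1-q/2}$, so (I) holds. No density and no independence among the coordinates is required.

## 3 Main Results

### 3.1 Method

We observe $n=n(p)$ independent copies of $(X,Y)$ from model (1), with $\eta=\eta_p\in\mathbb S^{p-1}$. Let $\mathcal V_n$ be the distance covariance of the empirical distribution. The estimator is any measurable choice of
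$$\hat\eta\in\operatorname*{argmax}_{\alpha\in\mathbb S^{p-1}}\mathcal V_n(\alpha^\top X,Y).$$

The measurable function $g$ and the law of $\varepsilon$ do not depend on $p$. Let $Z\sim N(0,1)$ be independent of $\varepsilon$, and put $Y_0=g(Z,\varepsilon)$.

- The link is *admissible* if $g(\cdot,\varepsilon)$ is almost surely continuous at $Z$ and $\sup_p\mathrm EY^2<\infty$ along the sequence $\eta_p$ considered. This allows jumps and discrete responses.
- The link is *even* if $(Z,Y_0)$ and $(-Z,Y_0)$ have the same law. A link that is not even has $\mathcal V(Z,Y_0)>0$.

In the results below, the sets $\Theta_p$ do not depend on the link.

### 3.2 Theoretical Results

We begin with an approximate Gaussian integration by parts formula. It treats the directions as random and conditions on the predictor.

**Theorem 3.1.** *Assume (T) and (I). Fix integers $d,m$ and numbers $r,\gamma>0$. For each $p$, let $\eta_1,\dots,\eta_d,\xi_1,\dots,\xi_m$ be random vectors in $\mathbb R^p$, jointly independent of $X$ but otherwise arbitrarily dependent. Suppose that $|\xi_j|\le r$ and that each $\eta_l$ has density at most $1/\gamma$ with respect to the uniform law on $\mathbb S^{p-1}$. Then there are finite-valued functions $G=G_p$ of $(\xi_1,\dots,\xi_m)$ such that, for every $\eta=\eta_l$ and $\xi=\xi_j$,*
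$$\Delta:=\mathrm E\big[\eta^\top X\,e^{i\xi^\top X}\,\big|\,X,G\big]-i\,\mathrm E\big[\eta^\top X\,\xi^\top X\,\big|\,X,G\big]\;\mathrm E\big[e^{i\xi^\top X}\,\big|\,X,G\big]$$
*satisfies $\mathrm E|\Delta|\to0$.*

*Proof.* Fix $\theta\in(0,1)$. We construct $G$ with $\limsup\mathrm E|\Delta|\le C_r\sqrt\theta$, where $C_r$ depends only on $r$. Letting $\theta$ decrease slowly with $p$ then proves the theorem.

Write $\mathrm E_X$ for integration over $X$ alone. Let $\mathbf 1_*=\mathbf 1\{S\le2\}$, and let $\mathbf 1_*'$ be its counterpart for $X'$. We have $|\rho|\le2$ when $\mathbf 1_*\mathbf 1_*'=1$. Hence (I) and $\mathrm E[p\rho^2]=1$ give
$$\delta_p:=\mathrm E\big[p|\rho|^3\,\mathbf 1_*\mathbf 1_*'\big]\to0 .$$

*Step 1: weighted covariance matrices have small entropy.* Define a linear map from complex $L^2(P_X)$ to matrices with the Hilbert–Schmidt norm by
$$\mathcal Mw=p^{-1/2}\,\mathrm E_X[w\,\mathbf 1_*\,XX^\top].$$
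The operator $\mathcal M^*\mathcal M$ has the symmetric nonnegative kernel $p\rho^2\mathbf 1_*\mathbf 1_*'$, whose integral in either variable is at most $2$. By Schur's test, $\|\mathcal M\|^2\le2$.

The fourth powers of the singular values of $\mathcal M$ sum to $\mathrm E[p^2\rho^4\mathbf 1_*\mathbf 1_*']\le2p\delta_p$. Thus at most $D=2p\delta_p/\theta^4$ singular values exceed $\theta$. The image of the unit ball lies within distance $\theta$ of a ball of radius $\sqrt2$ and complex dimension at most $D$. It therefore has a $2\theta$-net $\mathcal N$ with at most $(4/\theta)^{2D}=e^{o(p)}$ points.

*Step 2: construction of $G$.* Let $e_j(x)=e^{i\xi_j^\top x}$ and $f_j^G(x)=\mathrm E[e_j(x)\mid G]$. We find $G$, taking $e^{o(p)}$ values, such that
$$\mathrm E\big\|\mathcal M\big(v\,(e_j-f_j^G)\big)\big\|_{HS}^2\le6\theta^2\tag{6}$$
for every $j$ and every function $v=v(x,G)$ with $|v|\le1$.

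Start with a constant $G$. If (6) fails for some $j$ and $v$, let $\tilde G$ consist of $G$ and the point of $\mathcal N$ nearest to $\mathcal M(ve_j)$. The matrix $\mathcal M(vf_j^{\tilde G})$ is the conditional expectation of $\mathcal M(ve_j)$ given $\tilde G$, so its mean squared error is at most $4\theta^2$. Orthogonality of martingale increments then gives
$$\mathrm E\big\|\mathcal M\big(v(f_j^{\tilde G}-f_j^G)\big)\big\|_{HS}^2>2\theta^2 .$$
Since $\|\mathcal M\|^2\le2$,
$$\mathrm E\|f_j^{\tilde G}\|_{L^2}^2-\mathrm E\|f_j^G\|_{L^2}^2=\mathrm E\|f_j^{\tilde G}-f_j^G\|_{L^2}^2>\theta^2 .$$
Replace $G$ by $\tilde G$ and repeat. Each of the $m$ quantities $\mathrm E\|f_j^G\|_{L^2}^2$ lies in $[0,1]$ and never decreases under refinement. The process stops within $m/\theta^2$ steps, so $G$ takes at most $|\mathcal N|^{m/\theta^2}=e^{o(p)}$ values.

*Step 3: reconstruction from a noisy copy of $\xi$.* Fix $l$ and $j$, and drop these subscripts. Take $v=\mathbf 1_*\bar\Delta/|\Delta|$, with $v=0$ where $\Delta=0$. Set
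$$M=\mathrm E_X[vf^GXX^\top],\qquad R=\mathrm E_X[ve^{i\xi^\top X}X]-iM\xi .$$
The matrix $M$ is a function of $G$. By (5), $\|M\|\le1$ and $|R|\le1+r$. Because $X$ is independent of $(\eta,\xi,G)$,
$$\mathrm E[\eta^\top R]=\mathrm E[v\Delta]=\mathrm E[\mathbf 1_*|\Delta|].\tag{7}$$

Let $\tau=1/\theta$, let $\zeta\sim N(0,\tau I_p/p)$ be independent of everything else, and put $y=\xi+\zeta$. The vector
$$\tilde R=\mathrm E_X\big[v\,e^{iy^\top X+\tau S/2}X\big]-iMy$$
is a function of $(G,y)$. With $b_\zeta(x)=e^{i\zeta^\top x+\tau|x|^2/(2p)}-1-i\zeta^\top x$, we have
$$\tilde R-R=\mathrm E_X\big[ve^{i\xi^\top X}b_\zeta(X)X\big]+i\sqrt p\;\mathcal M\big(v(e-f^G)\big)\,\zeta .\tag{8}$$

A direct Gaussian calculation gives $\mathrm E_\zeta\big[b_\zeta(X)\overline{b_\zeta(X')}\big]=e^{\tau\rho}-1-\tau\rho$. The first term of (8) therefore has mean squared norm at most
$$\mathrm E\big[p|\rho|\,|e^{\tau\rho}-1-\tau\rho|\,\mathbf 1_*\mathbf 1_*'\big]\le\tfrac12\tau^2e^{2\tau}\delta_p\to0 .$$
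By (6), the second term has mean squared norm at most $6\tau\theta^2=6\theta$.

Let $\hat R$ be the projection of $\tilde R$ onto the ball of radius $1+r$ in $\mathbb C^p$. This ball contains $R$, so
$$\mathrm E|\hat R-R|\le\sqrt{6\theta}+o(1).\tag{9}$$

*Step 4: the noisy copy says little about $\eta$.* Let $\mu$ be the law of $(\eta,G,y)$. Let $\nu$ be the product of the uniform law on the sphere, the uniform law on the values of $G$, and $N(0,\tau I_p/p)$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\mu\|\nu)\le\log(1/\gamma)+o(p)+\frac{pr^2}{2\tau}.$$

For uniform $\eta$ and a real unit vector $w$, the even moments of $\sqrt p\,\eta^\top w$ are at most those of $N(0,1)$. Hence $\mathrm E\exp(p|\eta^\top w|^2/4)\le\sqrt2$. By convexity, this bound extends to complex $w$ with $|w|\le1$.

Apply the variational inequality $\mathrm E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log\mathrm E_\nu e^F$ to $F=p|\eta^\top\hat R|^2/\{4(1+r)^2\}$. Under $\nu$, the vector $\hat R$ is independent of $\eta$. We obtain
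$$\mathrm E|\eta^\top\hat R|^2\le2r^2(1+r)^2\theta+o(1).$$
Together with (7) and (9), this gives $\mathrm E[\mathbf 1_*|\Delta|]\le C_r\sqrt\theta+o(1)$.

Finally, $\mathrm E[(\eta^\top X)^2\mid X]\le S/\gamma$. By Cauchy–Schwarz and (T),
$$\mathrm E[(1-\mathbf 1_*)|\Delta|]\le(1+r)\big(\mathrm E[S\mathbf 1\{S>2\}]/\gamma\big)^{1/2}\to0 .\qquad\square$$

The next theorem integrates this identity. The frame $\mathbf B$ must be typical, but the competing directions are unrestricted.

**Theorem 3.2.** *Assume (T) and (I), and fix $d$ and $k$. For most $p\times d$ frames $\mathbf B_p$, the following holds for all $p\times k$ matrices $\mathbf A_p$ with columns of length at most one. Every subsequential weak limit of $(\mathbf B_p^\top X,\mathbf A_p^\top X)$ is the law of*
$$(Z,\;CZ+W),$$
*where $Z\sim N(0,I_d)$ is independent of a random pair $(C,W)\in\mathbb R^{k\times d}\times\mathbb R^k$ with $\mathrm E\|C\|_{HS}^2+\mathrm E|W|^2\le k$.*

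*Proof.* Let $\mathcal L$ be the set of laws described in the statement. Let $\mathcal K$ be the set of laws on $\mathbb R^{d+k}$ with second moment at most $d+k$. Both sets are compact in the bounded Lipschitz metric. It suffices to show that, for Haar-distributed $\mathbf B$,
$$\sup_{\mathbf A}\ \operatorname{dist}\big(\mathrm{Law}(\mathbf B^\top X,\mathbf A^\top X\mid \mathbf B),\,\mathcal L\big)\to0\quad\text{in probability}.$$

Suppose instead that, along a subsequence, this supremum exceeds some $\theta>0$ with probability at least $\theta$. Cover the compact set $\{\mu\in\mathcal K:\operatorname{dist}(\mu,\mathcal L)\ge\theta\}$ by finitely many open balls of radius $\theta/2$ centered in it. Along a further subsequence, one ball $\mathcal O$ has the following property: the frames $\mathbf B$ for which some $\mathbf A$ produces a law in $\mathcal O$ have measure at least a constant $\gamma>0$. The law is continuous in $(\mathbf B,\mathbf A)$, so such an $\mathbf A=\mathbf A(\mathbf B)$ can be chosen measurably from a countable dense set.

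Draw $\mathbf B$ from Haar measure conditioned on this set of frames, independently of $X$. Put $T=\mathbf B^\top X$ and $U=\mathbf A^\top X$. The closure of $\mathcal O$ is convex, so it contains the unconditional law of $(T,U)$. It is also disjoint from $\mathcal L$. By Theorem 2.2, $T$ converges in law to $N(0,I_d)$.

Apply Theorem 3.1 to the columns of $\mathbf B$ and to the vectors $\xi=\mathbf Bs+\mathbf At$ with rational $(s,t)$. A diagonal argument gives one sequence $G_p$ that works for all these pairs. Define
$$\Gamma=\mathrm E[TT^\top\mid X,G],\qquad C=\mathrm E[UT^\top\mid X,G].$$
For every continuous $\chi$ with compact support and all rational $(s,t)$, we obtain
$$\mathrm E\Big[\chi(\Gamma,C)\,\big\{T-i(\Gamma s+C^\top t)\big\}\,e^{i(s^\top T+t^\top U)}\Big]\to0.\tag{10}$$

The variables $(T,U,\Gamma,C)$ are bounded in $L^1$. Pass to a weak limit and denote it by the same letters. Since $T$ is bounded in $L^2$, the expectation in (10) equals zero for the limit. Let $f(s,t)$ be the conditional characteristic function of $(T,U)$ given $(\Gamma,C)$. Almost surely,
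$$\nabla_sf(s,t)=-(\Gamma s+C^\top t)f(s,t),$$
first for rational $(s,t)$ and then, by continuity, for all $(s,t)$.

Taking $t=0$ gives $f(s,0)=\exp(-s^\top\Gamma s/2)$. Since $T\sim N(0,I_d)$, uniqueness of Laplace transforms forces $s^\top\Gamma s=|s|^2$ almost surely for each $s$. Thus $\Gamma=I_d$. Solving the differential equation now yields
$$f(s-C^\top t,\,t)=e^{-|s|^2/2}f(-C^\top t,\,t).$$
The left side is the conditional characteristic function of $(T,W)$, where $W=U-CT$. Hence $T$ is independent of $(C,W)$. Fatou's lemma gives $\mathrm E\|C\|_{HS}^2+\mathrm E|W|^2=\mathrm E|U|^2\le k$. The limit of $(T,U)$ therefore belongs to $\mathcal L$, a contradiction. $\square$

Consider the case $d=k=1$. The variable $(\eta_p^\top X)^2$ is uniformly integrable, since it converges in law to $Z^2$ and has mean one. The product $\eta_p^\top X\,\alpha_p^\top X$ is then uniformly integrable too. Along a subsequence with limit $(Z,cZ+W)$, we have
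$$\mathrm Ec^2+\mathrm EW^2\le1,\qquad\mathrm EW=0,\qquad\alpha_p^\top\eta_p\to\mathrm Ec .\tag{11}$$

The independence assumption would make the slope $c$ constant. We next show that a random slope cannot increase the population criterion.

**Theorem 3.3.** *Assume (T) and (I). For most directions and every admissible link,*
$$\sup_{\alpha\in\mathbb S^{p-1}}\mathcal V(\alpha^\top X,Y)-\mathcal V(\eta_p^\top X,Y)\to0.\tag{12}$$
*Moreover, let unit vectors $\alpha_p$ satisfy $\mathcal V(\alpha_p^\top X,Y)\ge\mathcal V(\eta_p^\top X,Y)-o(1)$.*

*(i) If the link is not even, then $|\alpha_p^\top\eta_p|\to1$.*

*(ii) If the link is even and $\mathcal V(Z,Y_0)>0$, then $\mathrm E\big||\alpha_p^\top X|-|\eta_p^\top X|\big|\to0$. If in addition the unit projections of $X$ have uniformly bounded densities, then $|\alpha_p^\top\eta_p|\to1$.*

*Proof.* Take the sets $\Theta_p$ from Theorem 3.2. For arbitrary unit vectors $\alpha_p$, pass to a subsequence along which $(\eta_p^\top X,\alpha_p^\top X)$ converges in law to $(Z,U)$, with $U=cZ+W$. Take $\varepsilon$ independent of $(Z,c,W)$. The continuous mapping theorem, applied conditionally on $\varepsilon$, shows that $(\eta_p^\top X,\alpha_p^\top X,Y)$ converges in law to $(Z,U,Y_0)$. The distance covariances converge as well, by Section 2.1.

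Since $(c,W)$ is independent of $(Z,Y_0)$,
$$H_{U,Y_0}=\int H_{aZ+b,\,Y_0}\;\mathrm P(c\in da,\,W\in db).$$
Minkowski's inequality, (2) and (11) give
$$\mathcal V(U,Y_0)\le\mathrm E|c|^{1/2}\;\mathcal V(Z,Y_0)\le(\mathrm Ec^2)^{1/4}\,\mathcal V(Z,Y_0)\le\mathcal V(Z,Y_0).\tag{13}$$
This proves (12).

For the vectors $\alpha_p$ in (i) and (ii), equality holds throughout (13), and $\mathcal V(Z,Y_0)>0$. Thus $|c|=1$ almost surely, and then $W=0$ by (11). With $\lambda=\mathrm P(c=1)$,
$$H_{U,Y_0}=\lambda H_{Z,Y_0}+(1-\lambda)H_{-Z,Y_0}.$$
All three functions have the same $L^2$ norm. By strict convexity, either $\lambda\in\{0,1\}$ or $H_{Z,Y_0}=H_{-Z,Y_0}$. In the first case, $|\alpha_p^\top\eta_p|\to1$ by (11). In the second case the link is even. This proves (i).

In both cases $|U|=|Z|$, and uniform integrability gives the first claim of (ii). If $0<\lambda<1$, then $|\alpha_p-\eta_p|$ has a positive limit, while the limit law of $(\alpha_p-\eta_p)^\top X$ has an atom at zero. Uniformly bounded densities exclude this. $\square$

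To transfer this result to the estimator, we need convergence of the sample criterion uniformly over the sphere. Neither (T) nor (I) is needed for that.

**Theorem 3.4.** *If $\sup_p\mathrm EY^2<\infty$ and $n/p\to\infty$, then*
$$\sup_{\alpha\in\mathbb S^{p-1}}\big|\mathcal V_n(\alpha^\top X,Y)-\mathcal V(\alpha^\top X,Y)\big|\to0\quad\text{in probability}.$$

*Proof.* Let $P_n$, $F_n$ and $H_n$ be the empirical versions of $\mathrm E$, $F_{\alpha^\top X}$ and $H=H_{\alpha^\top X,Y}$. The events $\{\alpha^\top X\le u,\,Y\le y\}$ form a class of VC dimension $O(p)$. Hence $\sup_{\alpha,u,y}|H_n-H|=O_P(\sqrt{p/n})$ (van der Vaart & Wellner, 1996). This controls the integral of $H_n^2-H^2$ over any fixed square $[-L,L]^2$.

For $L\ge0$,
$$\int_{|u|>L}F_n(1-F_n)\,du\le P_n(|\alpha^\top X|-L)_+ .$$
The right side has mean at most $\min(1,1/L)$. By symmetrization and contraction (Ledoux & Talagrand, 1991), its largest deviation from its mean over unit $\alpha$ has expectation at most $4\sqrt{p/n}$.

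By (3), the integral of $H_n^2$ outside the square is thus bounded, uniformly in $\alpha$, by
$$\{1/L+o_P(1)\}\,P_n|Y|+\{1+o_P(1)\}\,P_n(|Y|-L)_+ .$$
We have $\mathrm E(|Y|-L)_+\le\mathrm EY^2/L$, and the corresponding integral of $H^2$ is $O(1/L)$. Let $p\to\infty$ and then $L\to\infty$. This gives uniform convergence of $\mathcal V_n^2-\mathcal V^2$, and hence of $\mathcal V_n-\mathcal V$. $\square$

**Theorem 3.5.** *Assume (T) and (I), and let $n/p\to\infty$. For most directions and every admissible link that is not even, $|\hat\eta^\top\eta_p|\to1$ in probability. For even links, the conclusions of Theorem 3.3(ii) hold in probability for $\hat\eta$, under the same hypotheses and with the expectation taken over a fresh copy of $X$.*

*Proof.* By Theorem 3.4, the population criterion at $\hat\eta$ is at least its value at $\eta_p$ minus $o_P(1)$. Suppose that $\mathrm P(|\hat\eta^\top\eta_p|\le1-\theta)$ does not tend to zero for some $\theta>0$. Along a subsequence, there are then deterministic unit vectors $\alpha_p$ with $|\alpha_p^\top\eta_p|\le1-\theta$ and $\mathcal V(\alpha_p^\top X,Y)\ge\mathcal V(\eta_p^\top X,Y)-o(1)$. This contradicts Theorem 3.3(i). The argument for even links is the same. $\square$

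The proof uses only that $\hat\eta$ scores at least as well as $\eta_p$, up to $o_P(1)$. By (2), it therefore also covers the constraint $\alpha^\top\hat\Sigma\alpha=1$, whenever $\|\hat\Sigma-I_p\|\to0$ in probability.

The last theorem shows that incoherence is the exact condition, and that one link decides the matter for all of them.

**Theorem 3.6.** *Assume (T). The following statements are equivalent.*

*(a) Condition (I) holds.*

*(b) For most directions and every bounded continuous $h$,*
$$\big|\mathrm E[(X-\eta_p\eta_p^\top X)\,h(\eta_p^\top X)]\big|\to0 .$$

*(c) The conclusion of Theorem 3.2 holds for $d=k=1$.*

*(d) For most directions, every admissible link that is not even, and every $n$ with $n/p\to\infty$, we have $|\hat\eta^\top\eta_p|\to1$ in probability.*

*(e) For some $n$ with $n/p\to\infty$ and for most directions, $|\hat\eta^\top\eta_p|\to1$ in probability in the model $Y=\operatorname{sign}(\eta_p^\top X)$.*

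*Proof.* Theorem 3.2 gives (a) $\Rightarrow$ (c). The proofs of Theorems 3.3 and 3.5 use (I) only through (c), so (c) $\Rightarrow$ (d). Clearly (d) $\Rightarrow$ (e).

For (c) $\Rightarrow$ (b), take arbitrary unit vectors $\alpha_p\perp\eta_p$. By (11), every limit has $\mathrm Ec=\mathrm EW=0$. Hence $\mathrm E[\alpha_p^\top X\,h(\eta_p^\top X)]\to\mathrm E[(cZ+W)h(Z)]=0$.

It remains to derive (a) from (b) and from (e). We pass through the following property:

$(*)$ *There is a bounded, odd, almost everywhere continuous function $\psi$, not almost everywhere zero, such that $|\mathrm E[(X-\eta_p\eta_p^\top X)\psi(\eta_p^\top X)]|\to0$ for most directions.*

Statement (b) gives $(*)$ with $\psi=\sin$. By Theorem 2.2, we may assume from now on that $\eta_p^\top X$ converges in law to $Z$ for all $\eta_p\in\Theta_p$.

*Step 1: (e) implies $(*)$.* If $|\alpha_p^\top\eta_p|\to1$, the population criteria at $\alpha_p$ and $\eta_p$ have the same limit. Thus (e) and Theorem 3.4 imply (12) for the sign link.

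Take unit vectors $\beta_p\perp\eta_p$, and let $(Z,V)$ be a subsequential limit of $(\eta_p^\top X,\beta_p^\top X)$. Put $Y_0=\operatorname{sign}Z$ and $Q(t)=\mathcal V^2(Z+tV,Y_0)$. Applying (12) to the vectors $(\eta_p+t\beta_p)/\sqrt{1+t^2}$ gives
$$Q(t)\le\sqrt{1+t^2}\;Q(0)\qquad\text{for all real }t .$$
By (4), $Q(t)=-\mathrm E[Y_0Y_0'\,|Z-Z'+t(V-V')|]$. Since $Z\ne Z'$ almost surely, dominated convergence shows that $Q$ is differentiable at zero. Its derivative there must vanish:
$$0=-2\,\mathrm E[V\,Y_0Y_0'\operatorname{sign}(Z-Z')]=4\,\mathrm E[V\psi(Z)],\qquad\psi(z)=\operatorname{sign}(z)\,\Phi(-|z|),$$
where $\Phi$ is the standard normal distribution function. Hence $\mathrm E[\beta_p^\top X\,\psi(\eta_p^\top X)]\to0$. Since the $\beta_p$ were arbitrary, $(*)$ follows.

*Step 2: $(*)$ implies (a).* Let $\psi_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis. They vanish for even $k$. A bounded nonzero function is not linear, so $\psi_{k_0}\ne0$ for some odd $k_0\ge3$.

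The component of $\mathrm E[X\psi(\eta_p^\top X)]$ along $\eta_p$ tends to $\psi_1$. By $(*)$ and the bound (5), for uniformly distributed $\eta$,
$$\mathrm E_\eta\big|\mathrm E_X[X\psi(\eta^\top X)]\big|^2\to\psi_1^2.\tag{14}$$

Write $\eta=N/|N|$ with $N\sim N(0,I_p)$. Let $\mathbf 1_\circ=\mathbf 1\{|S-1|\le1/2\}$, and on this event put $u=X/|X|$. Given $X$, the variable $N^\top u$ is exactly standard normal. By (T), it differs from $\eta^\top X$ by $o_P(1)$. As $\psi$ is bounded and almost everywhere continuous,
$$\mathrm E\big|\psi(\eta^\top X)-S^{-1/2}\mathbf 1_\circ\,\psi(N^\top u)\big|^2\to0 .$$
By (5), we may therefore replace $X\psi(\eta^\top X)$ in (14) by $\sqrt p\,\mathbf 1_\circ u\,\psi(N^\top u)$.

Expand the square using two independent copies of $X$. Mehler's formula $\mathrm E_N[\psi(N^\top u)\psi(N^\top u')]=\sum_k\psi_k^2(u^\top u')^k$ gives
$$\sum_{k\text{ odd}}\psi_k^2\,a_k\to\psi_1^2,\qquad a_k=p\,\mathrm E\big[\mathbf 1_\circ\mathbf 1_\circ'(u^\top u')^{k+1}\big]\ge0 .$$
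Comparing the Hilbert–Schmidt norm with the trace yields
$$a_1=p\,\big\|\mathrm E[\mathbf 1_\circ uu^\top]\big\|_{HS}^2\ge(\mathrm E\mathbf 1_\circ)^2\to1 .$$
Consequently $a_{k_0}\to0$.

When $\mathbf 1_\circ\mathbf 1_\circ'=1$, we have $|\rho|\le\frac32|u^\top u'|$. Using $\mathrm E[p\rho^2\mid X]=S$ on the complementary event, we conclude that
$$\mathrm E\big[p\rho^2\mathbf 1\{|\rho|>\theta\}\big]\le\theta^{1-k_0}(3/2)^{k_0+1}a_{k_0}+2\,\mathrm E[S(1-\mathbf 1_\circ)]\to0 .\qquad\square$$

## 4 Examples

Three models, each analyzed exactly, show the scope of the results.

**Model I: random slopes do occur.** Let $(c,W)$ take finitely many values $(c_j,w_j)$ with probabilities $\pi_j>0$, where $\mathrm EW=0$ and $\mathrm Ec^2+\mathrm EW^2=1$. Split the first $p-1$ coordinates into blocks of sizes $\{\pi_j+o(1)\}p$. To generate $X$, draw $j$ with probability $\pi_j$. Fill block $j$ with independent $N(0,1/\pi_j)$ entries and the other blocks with zeros, and set the last coordinate to $w_j/(\mathrm EW^2)^{1/2}$. If $W=0$, split all $p$ coordinates into blocks instead. This predictor is standardized, satisfies (T), and has uniformly sub-Gaussian projections, so it satisfies (I).

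For most directions, block $j$ of $\eta$ has squared length $\pi_j+o(1)$, and the last coordinate of $\eta$ is $o(1)$. Form $\alpha$ by multiplying block $j$ of $\eta$ by $c_j$, setting the extra coordinate (if present) to $(\mathrm EW^2)^{1/2}$, and normalizing. Then $(\eta^\top X,\alpha^\top X)$ converges in law to $(Z,cZ+W)$. Thus every such pair $(c,W)$ arises in Theorem 3.2.

Now take $c=\pm1$ with equal probabilities and $W=0$. This two-block design is familiar from random matrix theory (see Yaskov, 2016). Here $\alpha^\top\eta\to0$, while $|\alpha^\top X|=|\eta^\top X|$. So a thin shell and sub-Gaussian moments do not imply the independence assumption, even asymptotically, although Theorem 3.5 applies. For an even link, $\alpha$ and $\eta$ generate the same law of $(X,Y)$, and no method can distinguish them. This is why even links are treated separately.

**Model II: sparse predictors.** Let $X$ have $k=k(p)$ nonzero coordinates at uniformly random positions, each equal to $\pm\sqrt{p/k}$ with independent fair signs. Then $S=1$ and $|\rho|\le1$, so (I) is equivalent to $p\,\mathrm E\rho^4\to0$. If $J$ counts the positions shared by $X$ and $X'$, then $k^4\mathrm E\rho^4=\mathrm EJ+3\,\mathrm E[J(J-1)]$. Since $\mathrm EJ=k^2/p$ and $\mathrm E[J(J-1)]\le k^4/p^2$,
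$$k^{-2}\le p\,\mathrm E\rho^4\le k^{-2}+3/p .$$
The statements of Theorem 3.6 therefore hold exactly when $k\to\infty$, however slowly.

The failure can be complete, even when $X$ has a smooth positive density. Let $X^0$ be the predictor with $k=1$. Put $X=(1-\sigma_p^2)^{1/2}X^0+\sigma_pN$, where $N\sim N(0,I_p)$ is independent of $X^0$ and $0<\sigma_p\to0$. Condition (T) still holds. Let
$$Y=g(\eta^\top X),\qquad g(t)=\operatorname{sign}(t)\,\operatorname{sign}\big(\sqrt{2\log2}-|t|\big).$$
This function is odd, and $\mathrm E[Zg(Z)]=0$.

**Proposition 4.1.** *In this model, for most directions and whenever $n/p\to\infty$, we have $\hat\eta^\top\eta_p\to0$ in probability.*

*Proof.* Discard the null set of directions for which some $\sqrt p\,\eta_i$ is a jump point of $g$. The vector with coordinates $\alpha_i^*=g(\sqrt p\,\eta_i)/\sqrt p$ then has unit length and satisfies $\alpha^{*\top}X^0=g(\eta^\top X^0)$. By Theorem 2.2, $\alpha^{*\top}X-Y\to0$ in probability for most directions. Hence $\mathcal V^2(\alpha^{*\top}X,Y)\to1$ by (4).

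For arbitrary unit $\alpha_p$, every limit $(Z,U)$ of $(\eta_p^\top X,\alpha_p^\top X)$ has $\mathrm EU^2\le1$, and
$$\mathcal V^2(U,g(Z))=\tfrac12\int(F_+-F_-)^2\le\tfrac12\int|F_+-F_-|\le\mathrm E|U|\le1 .$$
Equality forces $|U|=1$ and $|F_+-F_-|=1$ on $(-1,1)$. Thus $U=g(Z)$ or $U=-g(Z)$. Every asymptotically maximizing sequence therefore satisfies $|\alpha_p^\top\eta_p|\to|\mathrm E[Zg(Z)]|=0$. Theorem 3.4 transfers this conclusion to $\hat\eta$. $\square$

**Model III: linearity is not enough in fixed dimension.** Let $X=(X_1,X_2)$ be uniform on the unit circle; by (2), the scale is immaterial. Let $Y=\mathbf 1\{|X_1|>1-\theta\}$. For any projection $U$,
$$\mathcal V^2(U,Y)=4\,\mathrm P(Y=1)^2\int(F_{U\mid Y=1}-F_U)^2 .$$
As $\theta\to0$, the conditional law of $X_1$ tends to the uniform law on $\{-1,1\}$, and that of $X_2$ tends to the point mass at zero. Therefore
$$\frac{\mathcal V^2(X_2,Y)}{\mathcal V^2(X_1,Y)}\to\frac{\int_0^1\arccos^2u\,du}{\int_0^1\arcsin^2u\,du}=\frac{\pi-2}{\pi^2/4-2}>2 .$$
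Fix a small $\theta$ and add sufficiently small spherical normal noise to $X$, keeping the same link. By continuity, the ratio remains above one. The resulting predictor has a positive spherical density and satisfies the linearity condition in every direction. Nevertheless, the orthogonal direction scores higher than the true one.

## 5 Discussion

For standardized thin-shell predictors of growing dimension and for most directions, we have found the exact condition under which distance covariance recovers a single index for all admissible non-even links. It is the asymptotic linearity condition, or equivalently incoherence. That condition concerns only conditional means, yet in high dimension it constrains the entire joint law of the index and every other projection. Distance covariance then succeeds because it is convex under mixing and scales as $|c|^{1/2}$. Without incoherence, it can select a direction orthogonal to the central space. This marks the designs, within our setting, for which there is reason to prefer a criterion that obeys the data processing inequality, such as that of Hong et al. (2024).

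Several questions remain. Our results give no rate in $p$, and they do not cover prescribed directions such as sparse ones. We have not characterized consistency without the thin-shell condition, which excludes multivariate $t$ predictors with fixed degrees of freedom. Predictors without second moments are also outside our setting. Finally, Theorem 3.2 holds for every fixed structural dimension, but inequality (13) uses a scalar slope. It would be useful to find multi-index criteria that a random matrix slope cannot increase.
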